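\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE IMPROVED CAUCHY RADIUS\\[2pt] FOR SCALAR AND MATRIX POLYNOMIALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Melman found three polynomial multipliers that do not increase the Cauchy radius of a matrix polynomial, provided its leading coefficient is nonsingular and satisfies a norm condition and two commutation conditions. We give a short proof in which all three come from one recursive rule. For scalar polynomials without zero coefficients, we also determine when they leave the radius unchanged.
\vskip 0.15cm
\noindent{\bf AMS subject classification:} 30C15, 47A56, 65F15
\end{abstract}

\section{Introduction}

In 1829, Cauchy \cite{Cauchy} bounded the moduli of the zeros of a complex polynomial $p(z)=\sum_{j=0}^n a_jz^j$ of degree $n$ by the positive root $\rho[p]$ of $|a_n|t^n=\sum_{j<n}|a_j|t^j$, now called the \emph{Cauchy radius}. Since a multiple of $p$ retains the zeros of $p$, one can look for a multiple with a smaller radius. Rahman and Schmeisser \cite[Theorem~8.3.1]{RS} proved that the factor $a_nz^k-a_{n-k}$, where $a_{n-k}$ is the first nonzero coefficient after $a_n$, never increases it.

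The bound extends to matrix polynomials \cite{BNS,HT,M13}. Let $P(z)=\sum_{j=0}^nA_jz^j$ have square complex coefficients with $A_n$ nonsingular, and let $\|\cdot\|$ be a matrix norm, i.e., a submultiplicative norm. The Cauchy radius $\rho[P]$ is the positive root of
\begin{equation}\label{cauchy}
\sum_{j=1}^{n}\|A_{n-j}\|\,t^{-j}=\|A_n^{-1}\|^{-1},
\end{equation}
and we set $\rho[P]=0$ if $P$ is a monomial. It bounds the moduli of the eigenvalues of $P$, which are the zeros of $\det P$.

Melman carried the Rahman--Schmeisser multiplier over to matrix polynomials in \cite{M16}, and found three further multipliers in \cite[Theorem~2.1]{M18}, under conditions on $A_n$ that are recalled below. His proof, the only one we know of, expands the three products and estimates each of them separately. Our aim is to prove that theorem without expanding any of them. We show instead that any multipliers that do not increase the radius can be combined into another one. Starting from the identity matrix, this rule reaches all three of Melman's multipliers in at most two steps.

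As in \cite{M18}, we compare radii by applying the triangle inequality at $t=\rho[P]$. The weighted $\ell^1$ norm that we use for this is standard, and our rule is a termwise version of the iteration $T\mapsto I-CT$ that generates the Neumann series of $(I+C)^{-1}$. The simplification comes from observing that the rule preserves the required inequality.

Section~\ref{matrix} contains the proof for matrix polynomials. In Section~\ref{scalar} we turn to the case of equality for scalar polynomials without zero coefficients.

\section{Multipliers for matrix polynomials}\label{matrix}

The following is Theorem~2.1 of \cite{M18}. There, $A_{n-k}$ and $A_{n-k-\ell}$ are the first two nonzero coefficients after $A_n$, a restriction that we will not need.

\begin{theorem}\label{main}
Let $P(z)=\sum_{j=0}^nA_jz^j$ be a square complex matrix polynomial, not a monomial, with $A_n$ nonsingular, and let $k,\ell$ be positive integers with $k+\ell\le n$. Suppose that $A_n$ commutes with $A_{n-k}$ and $A_{n-k-\ell}$, and that the matrix norm satisfies $\|A_n^{-2}\|^{-1}=\|A_n\|\,\|A_n^{-1}\|^{-1}$. If $M$ is any of
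\begin{align*}
M_1(z)&=A_nz^{k+\ell}-A_{n-k}z^{\ell}-A_{n-k-\ell},\\
M_2(z)&=A_nz^{2k}-A_{n-k}z^{k}+A_{n-k}^2A_n^{-1},\\
M_3(z)&=A_nz^{2k}-A_{n-k}z^{k}-A_{n-2k}+A_{n-k}^2A_n^{-1}\qquad(\text{when }\ell=k),
\end{align*}
then $\rho[MP]\le\rho[P]$ and $\rho[PM]\le\rho[P]$.
\end{theorem}

\noindent{\bf Proof.}
Put $x=\rho[P]$, $A=A_n$, and $\alpha=\|A^{-1}\|^{-1}$. For a finite sum $F=\sum F_jz^j$ with integer exponents, let $|F|=\sum\|F_j\|x^j$, so that $|F+G|\le|F|+|G|$ and $|FG|\le|F|\,|G|$. The left-hand side of (\ref{cauchy}) decreases with $t$. Hence, for a matrix polynomial $z^N(B+R)$ in which $B$ is a nonsingular matrix and $R$ contains only negative powers of $z$,
\begin{equation}\label{test}
\rho[z^N(B+R)]\le x\quad\Longleftrightarrow\quad |R|\le\|B^{-1}\|^{-1},
\end{equation}
with equality on both sides or on neither. In particular, with $U_j=A_{n-j}z^{-j}$,
\[
z^{-n}P=A+U_1+\dots+U_n,\qquad |U_1|+\dots+|U_n|=\alpha .
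\]

Let $T$ be $I$ plus finitely many terms with negative powers of $z$, and write $z^{-n}TP=A+R(T)$. Call $T$ \emph{good} if $|R(T)|\le\alpha$. Thus $I$ is good, and we have the following rule: \emph{if $J\subseteq\{1,\dots,n\}$ and $T_j$ is good for every $j\in J$, then so is}
\begin{equation}\label{rule}
T=I-\sum_{j\in J}U_jA^{-1}T_j .
\end{equation}
Indeed,
\[
R(T)=\sum_{j=1}^nU_j-\sum_{j\in J}U_jA^{-1}\bigl(A+R(T_j)\bigr)
=\sum_{j\notin J}U_j-\sum_{j\in J}U_jA^{-1}R(T_j),
\]
and $|A^{-1}R(T_j)|\le1$, so that $|R(T)|\le\sum_{j=1}^n|U_j|=\alpha$.

With $X=U_kA^{-1}$ and $Y=U_{k+\ell}A^{-1}$, the rule shows that $I-X$ is good, and then that
\begin{equation}\label{three}
I-X-Y,\qquad I-X(I-X),\qquad I-X(I-X)-Y
\end{equation}
are good. The commutation conditions give $AX=U_k$, $AY=U_{k+\ell}$, and $AX^2=U_k^2A^{-1}$. Therefore $M_1$, $M_2$, and $M_3$ are equal to $z^dAT$, where $d=\deg M$ and $T$ is the corresponding entry of (\ref{three}). It follows that
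\[
MP=z^{n+d}\bigl(A^2+AR(T)\bigr),\qquad |AR(T)|\le\|A\|\,\alpha=\|A^{-2}\|^{-1},
\]
and (\ref{test}) yields $\rho[MP]\le x$.

For $PM$, apply this result to the transpose $P^{\top}$ with the matrix norm $B\mapsto\|B^{\top}\|$. The hypotheses carry over, the multiplier becomes $M^{\top}$ because $A_{n-k}^2A^{-1}=A^{-1}A_{n-k}^2$, and $M^{\top}P^{\top}=(PM)^{\top}$. \qed

\vskip 0.25cm
\noindent{\bf Remarks.}
\begin{itemize}
\item The multiplier $A_nz^k-A_{n-k}$ of \cite{M16,RS} is $z^kA(I-X)$, so the proof covers it as well.
\item Neither the commutation conditions nor the norm condition is used to establish the rule (\ref{rule}). They serve only to pass from $T$ to $AT$.
\end{itemize}

If the factor $A$ is left out, we therefore obtain monic multipliers that require neither condition. The corollary below, which is not needed for Theorem~\ref{main}, gives one of every degree.

\begin{corollary}\label{monic}
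Let $P(z)=\sum_{j=0}^nA_jz^j$ be a square complex matrix polynomial, not a monomial, with $A_n$ nonsingular. Define
\[
S_0=I,\qquad S_i=-\sum_{j=1}^{\min\{i,n\}}A_{n-j}A_n^{-1}S_{i-j}\quad(i\ge1),\qquad
G_m(z)=\sum_{i=0}^mS_iz^{m-i}.
\]
Then $\rho[G_mP]\le\rho[P]$ for every $m\ge0$ and every matrix norm.
\end{corollary}

\noindent{\bf Proof.}
The sums $T^{(m)}=z^{-m}G_m$ satisfy $T^{(m)}=I-\sum_{j=1}^{\min\{m,n\}}U_jA^{-1}T^{(m-j)}$, so they are good by induction. Apply (\ref{test}) to $G_mP=z^{n+m}\bigl(A+R(T^{(m)})\bigr)$. \qed

\vskip 0.25cm
When $k$ and $\ell$ are chosen as in \cite{M18} and the commutation conditions hold, $A_nG_{k+\min\{k,\ell\}}$ equals $M_1$ if $\ell<k$, $M_2$ if $\ell>k$, and $M_3$ if $\ell=k$. These are exactly the multipliers recommended in \cite{M18} for the three cases.

\section{Multipliers for scalar polynomials}\label{scalar}

For a scalar polynomial $p$, the commutation and norm conditions hold automatically, and the products $q_s=M_sp$ of Theorem~\ref{main} satisfy $\rho[q_s]\le\rho[p]$. Theorem~3.1(2) of \cite{M18} adds that, if $p$ has no zero coefficients, equality can occur only when $p$ has a zero of modulus $\rho[p]$. This is correct except for $q_1$ when $p$ is quadratic. As in \cite{M18,RS}, we prove it by examining equality in the triangle inequality.

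\begin{theorem}\label{equality}
Let $p(z)=\sum_{j=0}^na_jz^j$, with $n\ge2$ and all $a_j\ne0$, and let $k=\ell=1$.
\newline{\bf (1)} If $s\in\{2,3\}$, or if $s=1$ and $n\ge3$, then $\rho[q_s]=\rho[p]$ if and only if $p$ has a zero of modulus $\rho[p]$.
\newline{\bf (2)} If $n=2$, then $\rho[q_1]=\rho[p]$.
\end{theorem}

\noindent{\bf Proof.}
Replacing $p(z)$ by $p(cz)/(a_nc^n)$, $c\neq0$, replaces $q_s(z)$ by a constant multiple of $q_s(cz)$. By a suitable choice of $c$, we may therefore assume that $\rho[p]=1$ and
\[
z^{-n}p=1-v,\qquad v=\sum_{j=1}^nv_jz^{-j},\qquad v_1>0,\qquad\sum_{j=1}^n|v_j|=1 .
\]
Put $y=v_1z^{-1}$, $w=v_2z^{-2}$, and $h=v-y-w$. By (\ref{three}), with $X=-y$ and $Y=-w$, we have $q_s=z^{n+2}(1-r_s)$, where
\begin{align*}
r_1&=h+yv+wv,\\
r_2&=w+h+y(w+h)+y^2v,\\
r_3&=h+wv+y(w+h)+y^2v .
\end{align*}
By (\ref{test}), $\rho[q_s]=1$ if and only if $|r_s|=1$. If $n=2$, then $r_1=v^2$ and $|r_1|=(|v_1|+|v_2|)^2=1$, which proves (2).

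For (1), suppose that $|r_s|=1$. When $r_s$ is multiplied out, its coefficients are sums of products of the $v_j$, and the moduli of all these products add up to $1$, because $|v|=|y|+|w|+|h|=1$. Products attached to the same power of $z$ must therefore have the same argument. For $3\le j\le n$, both $v_j$ and $v_1v_{j-1}$ are attached to $z^{-j}$, so $v_2,\dots,v_n$ have a common argument $\theta$. If $s\in\{2,3\}$, then $v_1v_2$ and $v_1^3$ are attached to $z^{-3}$. If $s=1$ and $n\ge3$, then $v_1v_3$ and $v_2^2$ are attached to $z^{-4}$. In either case $\theta\equiv0\pmod{2\pi}$, so all $v_j$ are positive and $p(1)=0$.

Conversely, a zero of $p$ of modulus $\rho[p]$ is also a zero of $q_s$, so Cauchy's bound gives $\rho[p]\le\rho[q_s]\le\rho[p]$. \qed

\vskip 0.25cm
\noindent{\bf Example.} The zeros of $p(z)=z^2+z+1$ have modulus $1$, while $\rho[p]=\phi=(1+\sqrt5)/2$. Here
\[
q_1(z)=z^4-(z+1)^2,\qquad q_2(z)=z^4+z^2+1,\qquad q_3(z)=z^4-z,
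\]
with Cauchy radii $\phi$, $\sqrt{\phi}$, and $1$, respectively. Thus $q_1$ brings no improvement even though $p$ has no zero of modulus $\rho[p]$, and the restriction $n\ge3$ in part (1) cannot be removed.

\end{document}
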